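# Convergence of simplified gradient sampling to local minimizers of generic tame functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Kiwiel's simplified gradient sampling algorithm, which omits the gradient at the current iterate and puts a lower bound on the step size. We take this bound to be asymptotically negligible relative to the sampling radius. Let $f$ be locally Lipschitz and semialgebraic or, more generally, definable. If the stationarity target shrinks at least as fast as the radius, then with probability 1 every cluster point is stationary for the limiting subdifferential, and not only for Clarke's. If the target shrinks faster and at least $2n$ gradients are sampled, then for almost every linear perturbation of $f$, with probability 1 the iterates either tend to infinity or converge to a local minimizer. Both results hold for every starting point, without Clarke regularity and without perturbing iterates or directions. For searches within the sampling ball, the first result extends to differences of convex functions.

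**Key words.** gradient sampling, limiting subdifferential, saddle point, local minimizer, o-minimal structure

**AMS subject classifications.** 65K10, 90C26, 49J52

## 1. Introduction

The gradient sampling (GS) algorithm of Burke, Lewis and Overton [BLO05] minimizes a locally Lipschitz function $f:\mathbb R^n\to\mathbb R$. It evaluates $\nabla f$ at the iterate and at $m\ge n+1$ random points within distance $\epsilon$. It then finds the least-norm vector $g$ in the convex hull of these gradients and searches along $-g$. When $|g|$ falls below a target $\nu$, the radius $\epsilon$ and the target are multiplied by factors $\mu$ and $\theta$.

Kiwiel [Kiw07] proved that with probability 1 every cluster point is Clarke stationary, for $f$ continuously differentiable on an open set of full measure (see [BCLOS20]). He obtained the same result for a simplified variant, which drops the gradient at the iterate and allows null steps. Both [Kiw07] and the survey [BCLOS20] regard this conclusion as essentially final.

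However, Clarke stationarity admits two kinds of unwanted points that survive small linear perturbations of $f$. The first kind is created by taking convex hulls, as at the origin for $|u|-|z|$. Near such a point, $f$ can be decreased everywhere at a rate bounded away from zero. The second kind consists of saddle points, such as the origin for $|z|-u^2$. Since the GS algorithm works with convex hulls, its stationarity test cannot tell either kind from a minimizer.

This paper shows that the simplified variant nevertheless avoids both kinds. We let its lower bound on the step size be $o(\epsilon)$, as [Kiw07, Remark 4.5(ii)] permits. The following statements then hold with probability 1, from every starting point.

* If $f$ is definable (for example, semialgebraic) and $\theta\le\mu$, every cluster point is stationary for the limiting subdifferential (Theorem 3.6).
* If $f$ is definable, $\theta<\mu$ and $m\ge2n$, then for almost every $w$ the iterates for $f-\langle w,\cdot\rangle$ either tend to infinity or converge to a local minimizer (Theorem 4.6).
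* If the search is confined to the sampling ball, the first statement holds for all $\theta,\mu\in(0,1)$, and also for differences of convex functions (Theorem 5.1).

The omission of the current gradient matters: if that gradient is always included, the first statement is false (section 5.2). Also, for $\theta\ge\mu$ the simplified variant can converge to a nondegenerate saddle (section 5.3).

The main observation is Lemma 3.2. For a positively homogeneous function that takes negative values, a direction of steepest descent is produced by the least-norm element of a suitable *subset* of the gradients. This holds even when the hull of all the gradients contains zero, and a finite sample comes close to such a subset with positive probability.

Avoidance of saddles by random iterations goes back to Pemantle [Pem90]. For nonsmooth functions, it was established for proximal methods in [DD22] and for perturbed subgradient methods in [BHS24, DDJ21]. The resulting theorems on generic convergence to local minimizers assume weak convexity or Clarke regularity. Li [Li26] showed that some such assumption is needed. On a Lipschitz semialgebraic function, subgradient iterates with bounded noise can converge to a nonminimizer for open sets of linear perturbations and starting points. Li and Hu [LH26] also give a bounded-noise counterexample. They prove that Gaussian noise prevents convergence to any prescribed point that is not limiting stationary, for definable Lipschitz functions.

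Directional stationarity can be enforced by adding steps along random directions [GH26], or by using an explicit structured decomposition into convex functions [PRA17]. The algorithm below uses neither device and adds no noise. We know of no earlier result of this kind for gradient sampling.

Section 2 states the algorithm. Sections 3 and 4 treat limiting stationarity and local minimality. Section 5 discusses modifications and gives the counterexamples.

## 2. The simplified gradient sampling algorithm

Throughout, $f$ is locally Lipschitz and $D$ is the set of points where it is differentiable. We write $B(x,\epsilon)$ for the closed Euclidean ball and $B:=B(0,1)$. For any null set $Z$, the Clarke subdifferential satisfies [Cla83, Theorem 2.5.1]

$$\partial f(x)=\operatorname{co}\{\lim\nabla f(y^j): y^j\to x,\ y^j\in D\setminus Z\}.\tag{2.1}$$

Let $\partial_\epsilon f(x):=\operatorname{co}\partial f(B(x,\epsilon))$. The Fréchet subdifferential $\hat\partial f(x)$ consists of the vectors $v$ with $f(y)\ge f(x)+\langle v,y-x\rangle-o(|y-x|)$. The closure of its graph is the graph of the limiting subdifferential $\partial_Lf$, and $\partial f=\operatorname{co}\partial_Lf$. We call $x$ *Clarke stationary* if $0\in\partial f(x)$, and *limiting stationary* if $0\in\partial_Lf(x)$.

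*Definable* means definable in an o-minimal structure on the real field. We use the basic facts on monotonicity, uniform finiteness, definable choice and dimension from [Dri98]. The least-norm element of a compact convex set $G$ is denoted by $\operatorname{Proj}(0\,|\,G)$. The least-norm element of the hull of $m$ vectors depends continuously on those vectors.

The following is the method of [Kiw07, Remark 4.5(ii)–(iii)], with unit directions and no stopping test.

**Algorithm 2.1** (simplified GS algorithm).

*Step 0 (initialization).* Choose $x^1\in\mathbb R^n$, numbers $\beta,\gamma,\mu,\theta\in(0,1)$ and $\epsilon_1,\nu_1>0$, a sample size $m\ge n+1$, and a function $\tau$ with

$$0<\tau(\epsilon)\le\min\{1,\gamma\epsilon/3\},\qquad \lim_{\epsilon\downarrow0}\tau(\epsilon)/\epsilon=0.\tag{2.2}$$

Set $k:=1$.

*Step 1 (sampling).* Draw $x^{k1},\dots,x^{km}$ independently and uniformly from $B(x^k,\epsilon_k)$. Set $g^k:=\operatorname{Proj}(0\,|\operatorname{co}\{\nabla f(x^{ki})\}_{i=1}^m)$.

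*Step 2 (radius update).* If $|g^k|\le\nu_k$, set $\epsilon_{k+1}:=\mu\epsilon_k$, $\nu_{k+1}:=\theta\nu_k$, $t_k:=0$, $x^{k+1}:=x^k$, and go to Step 4. Otherwise keep the radius and target, and set $d^k:=-g^k/|g^k|$.

*Step 3 (limited line search).* The trial steps are the numbers $t\in\{1,\gamma,\gamma^2,\dots\}$ with $t\ge\tau(\epsilon_k)$. Let $t_k$ be the largest trial step satisfying

$$f(x^k+td^k)<f(x^k)-\beta t|g^k|,\tag{2.3}$$

or $t_k:=0$ if there is none. Set $x^{k+1}:=x^k+t_kd^k$.

*Step 4.* Replace $k$ by $k+1$ and return to Step 1.

With probability 1 all sample points lie in $D$. Every iteration satisfies

$$g^k\in\partial_{\epsilon_k}f(x^k),\qquad |x^{k+1}-x^k|=t_k,\qquad f(x^{k+1})\le f(x^k)-\beta t_k|g^k|.\tag{2.4}$$

We call $(x^k,\epsilon_k)$ the *state*. The radius determines the target, and the two tend to zero together.

Let $\mathcal F_k$ be the $\sigma$-field generated by the samples drawn before iteration $k$. For any event $E$ determined by the run, Lévy's zero–one law gives $P(E\,|\,\mathcal F_k)\to1$ almost surely on $E$. We use it in the following form.

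**(L)** *Let $p>0$. If, almost surely on $E$, we have $P(E\,|\,\mathcal F_k)\le1-p$ for infinitely many $k$, then $P(E)=0$.*

## 3. Limiting stationarity of cluster points

For $\rho>0$, define the rescaled function

$$f_{x,\rho}(z):=\bigl(f(x+\rho z)-f(x)\bigr)/\rho,\qquad z\in B.$$

For a Lipschitz function $h$ on $B$, let $S(h)$ be the support of the distribution of $\nabla h(z)$, where $z$ is uniform in $B$. This set is compact and contains $\nabla h(z)$ for almost every $z$. Integration along almost all parallel segments and continuity give

$$h(z)-h(0)\le\max_{p\in S(h)}\langle p,z\rangle\qquad(z\in B).\tag{3.1}$$

Our first lemma is Kiwiel's theorem for the simplified variant. We include a proof because we do not assume continuous differentiability on an open set.

**Lemma 3.1.** *With probability 1, either $f(x^k)\downarrow-\infty$, or $\epsilon_k\downarrow0$ and every cluster point is Clarke stationary.*

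*Proof.* Fix a state $(x,\epsilon)$ and let $\bar g:=\operatorname{Proj}(0\,|\operatorname{co}S(f_{x,\epsilon}))$. By Carathéodory's theorem and continuity, $g^k$ lies in any given neighborhood of $\bar g$ with positive probability. If $\bar g=0$, the radius is therefore reduced with positive probability. Otherwise, (3.1) gives $f(x-t\bar g/|\bar g|)\le f(x)-t|\bar g|$ for $t\le\epsilon$. Some trial step is at most $\epsilon$, and it satisfies (2.3) when $g^k$ is close to $\bar g$. Hence with probability 1 the algorithm does not stay in one state forever.

Suppose $\inf_kf(x^k)>-\infty$. If the radius and target were eventually constant, each later nonzero step would decrease $f$ by at least $\beta\tau(\epsilon)\nu$. The state would then be eventually constant. Thus $\epsilon_k\downarrow0$ almost surely.

If a cluster point $\bar x$ is not Clarke stationary, there are $r,a>0$ such that $|g^k|\ge a$ for all large $k$ with $x^k\in B(\bar x,r)$. By (2.4) and $f(x^k)\downarrow f(\bar x)$, the iterates eventually stay in this ball. Then $|g^k|>\nu_k$ for large $k$, which contradicts $\epsilon_k\downarrow0$. ∎

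**Lemma 3.2.** *Let $h:\mathbb R^n\to\mathbb R$ be Lipschitz and positively homogeneous. Suppose its minimum over the unit sphere is $h(\bar d)=-s<0$. Then there are $p^1,\dots,p^m\in S(h)$ such that*

$$\operatorname{Proj}(0\,|\operatorname{co}\{p^i\}_{i=1}^m)=-s\bar d.$$

*Proof.* The nonnegative function $h+s|\cdot|$ vanishes at $\bar d$, so $-s\bar d\in\partial h(\bar d)$. By homogeneity, $\nabla h\in S(h)$ almost everywhere in $\mathbb R^n$. By (2.1) and Carathéodory's theorem, $-s\bar d$ is a convex combination of $m$ points $p^i\in S(h)$, each a limit of gradients at points tending to $\bar d$. Euler's identity $\langle\nabla h(z),z\rangle=h(z)$ gives $\langle p^i,\bar d\rangle=-s$. Thus their hull contains $-s\bar d$ and lies in a hyperplane whose least-norm element is $-s\bar d$. ∎

To apply this lemma uniformly over all scales, we need compactness. Let $\mathcal H_V$ be the set of functions $h:B\to\mathbb R$ with $h(0)=0$ whose restriction to each segment is a difference of two convex $V$-Lipschitz functions. The decomposition may depend on the segment. We say that $f$ has *bounded turning* if for each compact set $X$ there is $V$ such that $f_{x,\rho}\in\mathcal H_V$ for all $x\in X$ and $\rho\le1$.

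**Lemma 3.3.**

(i) *Locally Lipschitz definable functions, differences of finite convex functions, and sums of such functions have bounded turning.*

(ii) *The set $\mathcal H_V$ is compact in the uniform norm. If $h_j\to h$ in $\mathcal H_V$, then $\nabla h_j\to\nabla h$ in measure.*

(iii) *If $h\in\mathcal H_V$, then $h(r\,\cdot)/r$ converges in $\mathcal H_V$, as $r\downarrow0$, to the positively homogeneous function $h'(0;\cdot)$.*

*Proof.* (i) Only the definable case needs an argument. By the monotonicity theorem and uniform finiteness, there is $N$ such that every line splits into at most $N$ intervals, on the interior of each of which the derivative of $f$ along the line is monotone. On a ball where $f$ is $L$-Lipschitz, this derivative has variation at most $4NL$. Integrating its Jordan decomposition gives the two convex functions. Rescaling preserves their Lipschitz constants.

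(ii) Compactness follows from the Arzelà–Ascoli theorem, applied to the functions and to their convex components on each segment. Let $h_j\to h$ and fix a segment. Every subsequence has a further subsequence along which the convex components, normalized to vanish at an endpoint, converge. Their derivatives then converge almost everywhere. Hence the derivatives of $h_j$ along the segment converge in $L^1$ to that of $h$. Apply this to segments parallel to the coordinate axes, and use Fubini's theorem and dominated convergence.

(iii) The rescaled functions lie in $\mathcal H_V$. They converge pointwise because convex functions have one-sided derivatives, and uniformly because they are equi-Lipschitz. ∎

**Lemma 3.4.** *Let $f$ have bounded turning, let $X$ be compact, and let $\sigma>0$ and $\eta\in(0,1]$. There is $c>0$ with the following property. Suppose $x^k\in X$, $\epsilon_k\le c$, and all Fréchet subgradients at points of $B(x^k,\eta\epsilon_k)$ have norm at least $\sigma$. Then, with conditional probability at least $c$,*

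$$\epsilon_{k+1}=\epsilon_k,\qquad |g^k|\ge\sigma/2,\qquad t_k\ge c\epsilon_k.\tag{3.2}$$

We call an iteration satisfying (3.2) *steep*.

*Proof.* Otherwise there are states $(x_j,\rho_j)$ that violate the assertion for $c=1/j$. In particular, $\rho_j\to0$. By Lemma 3.3 we may assume that $h_j:=f_{x_j,\eta\rho_j}\to h$ in some $\mathcal H_V$.

We have $\min_{rB}h_j\le-\sigma r$ for $0<r\le1$. Indeed, suppose this minimum exceeds $-\sigma'r$ with $0<\sigma'<\sigma$. For small $a>0$, the function $h_j(z)+\sigma'(|z|^2+a^2)^{1/2}$ attains its minimum over $rB$ in the interior. This gives a Fréchet subgradient of norm at most $\sigma'$, a contradiction.

It follows that $h_0:=h'(0;\cdot)$ satisfies the hypothesis of Lemma 3.2 with $s\ge\sigma$. Let $p^1,\dots,p^m$ be the resulting vectors. Since $\beta<1$, there is $a>0$ such that, whenever $|q^i-p^i|\le2a$ for all $i$, the vector $g:=\operatorname{Proj}(0\,|\operatorname{co}\{q^i\})$ satisfies

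$$|g|\ge\sigma/2,\qquad h_0(-g/|g|)<-\beta|g|-a.\tag{3.3}$$

Each set $\{z\in B:|\nabla h_0(z)-p^i|<a\}$ has relative volume at least $2b$, for some $b>0$. By Lemma 3.3 we can fix $r\in(0,1]$ such that, for all large $j$, the function $\tilde h_j:=h_j(r\,\cdot)/r$ satisfies

* $|\tilde h_j-h_0|\le\gamma a$ on $B$;
* $|\nabla\tilde h_j-\nabla h_0|\le a$ outside a set of relative volume $b$.

In the state $(x_j,\rho_j)$, with probability at least $(b\,r^n\eta^n)^m$, the $i$th sampled gradient is within $2a$ of $p^i$ for every $i$. Then (3.3) holds, and for $d:=-g/|g|$ and $t\in[\gamma,1]$,

$$\tilde h_j(td)\le t\,h_0(d)+\gamma a<-\beta t|g|.$$

Thus (2.3) holds for all step sizes in $[\gamma r\eta\rho_j,\,r\eta\rho_j]$. For large $j$, this interval contains a trial step by (2.2), and the target is below $\sigma/2$. This contradicts the choice of the states. ∎

The last lemma adapts the Kurdyka–Łojasiewicz inequality [Kur98, BDLS07] to hulls of nearby gradients, by the usual argument along a definable curve.

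**Lemma 3.5.** *Let $f$ be definable, $X$ a closed ball and $\bar f\in\mathbb R$. There are $M,s_0>0$ and a positive nondecreasing function $\psi$ on $(0,s_0)$ with $\int_0^{s_0}ds/\psi(s)<\infty$ such that*

$$|g|\ge\psi(s)\quad\text{whenever}\quad x\in X,\quad s=f(x)-\bar f\in(0,s_0),\quad g\in\operatorname{co}\nabla f(B(x,s/M)\cap D).$$

*In particular, $\psi(s)/s\to\infty$ as $s\downarrow0$.*

*Proof.* Let $L>0$ be a Lipschitz constant near $X$ and let $M:=4L$. Let $\psi(s)$ be the minimum of 1 and the infimum of $|g|$ over the pairs $(x,g)$ in the statement. This function is definable, so it has a limit at $0$. If the limit is positive, replace $\psi$ by a small constant.

Otherwise $\psi$ is nondecreasing near $0$. Definable choice gives curves $x(s)\in X$ and $y^i(s)\in B(x(s),s/M)\cap D$, $0\le i\le n$, with $f(x(s))=\bar f+s$. It also gives $g(s)\in\operatorname{co}\{\nabla f(y^i(s))\}$ with $|g(s)|\le\psi(s)+s$. The curves are $C^1$ for small $s$.

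If a definable curve satisfies $|a(s)|\le Ks$, then $|a'(s)|\le K+o(1)$, by monotonicity and l'Hôpital's rule. Apply this to $y^i(s)-x(s)$ and to $f(y^i(s))-\bar f-s$. We obtain, for small $s$,

$$\langle\nabla f(y^i),x'\rangle=(f\circ y^i)'-\langle\nabla f(y^i),(y^i-x)'\rangle\ge1-2L/M-o(1)\ge1/3.$$

Hence $1/(\psi(s)+s)\le3|x'(s)|$. The right side is integrable near $0$, because the coordinates of $x(s)$ are bounded and monotone there. Since $\psi(s)-s$ has constant sign near $0$ and $1/s$ is not integrable, $\psi(s)\ge s$ near $0$. So $1/\psi$ is integrable. Finally, $s/\psi(s)\le\int_0^s1/\psi\to0$. ∎

**Theorem 3.6.** *Let $f$ be locally Lipschitz and definable, and let $\theta\le\mu$. With probability 1, every cluster point $\bar x$ of Algorithm 2.1 satisfies $0\in\partial_Lf(\bar x)$.*

*Proof.* (i) A definable locally Lipschitz function takes only finitely many values at its Clarke stationary points [BDLS07]. The limiting stationary points form a closed set. By Lemma 3.1 and a countable covering, it suffices to show that the event

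$$E:\quad \epsilon_k\downarrow0,\quad f(x^k)\downarrow\bar f,\quad\text{and some cluster point lies in }B(a,r)$$

has probability 0, where $\bar f$ is fixed and $B(a,4r)$ contains no limiting stationary point. By compactness, all Fréchet subgradients on $B(a,4r)$ have norm at least some $\sigma>0$. Apply Lemmas 3.4 and 3.5 with $X:=B(a,3r)$ and $\eta:=1$, and put $s_k:=f(x^k)-\bar f$.

(ii) We claim that on $E$ there are infinitely many $k$ with

$$x^k\in B(a,2r),\qquad s_k\le M\epsilon_k.\tag{3.4}$$

Otherwise $|g^k|\ge\psi(s_k)$ for all large $k$ with $x^k\in B(a,2r)$. For these $k$, (2.4) gives $\beta t_k\le\int_{s_{k+1}}^{s_k}1/\psi$. So after a sufficiently late visit to $B(a,3r/2)$ the iterates never leave $B(a,2r)$. Then $s_k>M\epsilon_k$ for all large $k$, and $|g^k|/\epsilon_k\to\infty$. Since $\nu_k/\epsilon_k$ is bounded, the radius is reduced only finitely often, a contradiction.

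(iii) Choose an integer $N$ with $N\beta\sigma c/2>M$. Suppose (3.4) holds and $\epsilon_k$ is small. With conditional probability at least $c^N$, the following iterations are all steep until $N$ of them have been made or the iterate leaves $X$. By (2.4), they decrease $f$ by at least

$$(\beta\sigma/2)\min\{Nc\epsilon_k,\,r\}>M\epsilon_k\ge s_k.$$

The objective then falls below $\bar f$, so $E$ fails. Now (L) gives $P(E)=0$. ∎

## 4. Convergence to local minimizers

Let $\mathcal M$ be a $C^4$ submanifold on which $f$ is $C^4$. For $y\in\mathcal M$, let $P_y$ be the orthogonal projection onto the tangent space, $N_y$ the normal space, and $\nabla_{\mathcal M}f(y)$ the gradient of $f|_{\mathcal M}$. Near a point of $\mathcal M$, the nearest-point map $\pi$ is $C^3$, and its derivative at $y\in\mathcal M$ is $P_y$. Put $\delta(x):=|x-\pi(x)|$.

We call $\bar x$ *nondegenerate* if it lies on such a manifold and two conditions hold. First, $\bar x$ is a critical point of $f|_{\mathcal M}$ with nonsingular Hessian $H$. Second, there are $c,C>0$ such that

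$$|P_yv-\nabla_{\mathcal M}f(y)|\le C|x-y|,\tag{4.1}$$

$$\langle v,x-\pi(x)\rangle\ge c\,\delta(x)\tag{4.2}$$

for all $x\in\mathbb R^n$ and $y\in\mathcal M$ near $\bar x$, and all $v\in\partial f(x)$. Conditions of this type come from [BHS24, DDJ21]. If $H$ has a negative eigenvalue, we call $\bar x$ a *nondegenerate saddle*.

In this section $c$ and $C$ denote positive constants that may change from line to line. They, and the constants implicit in $O(\cdot)$, depend only on $f$, $\bar x$, $\mathcal M$ and the parameters of the algorithm.

Integrating (4.1) along a curve in $\mathcal M$ and along its translate by a small vector $\zeta$ gives

$$|f(y'+\zeta)-f(y+\zeta)-f(y')+f(y)|\le C|\zeta|\,|y'-y|\tag{4.3}$$

for $y,y'\in\mathcal M$ near $\bar x$. From (4.2) and Lebourg's mean value theorem,

$$f(x)\ge f(\pi(x))+c\,\delta(x).\tag{4.4}$$

So a nondegenerate point that is not a saddle is a *strong local minimizer*, meaning that $f(x)\ge f(\bar x)+c|x-\bar x|^2$ near $\bar x$.

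The next lemma is in substance known [DIL16, BHS24, DDJ21]. We derive the precise form that we need. Let $f_w:=f-\langle w,\cdot\rangle$.

**Lemma 4.1.** *Let $f$ be locally Lipschitz and definable. For almost every $w$, the function $f_w$ has finitely many Clarke stationary points, it takes distinct values at them, and each of its limiting stationary points is nondegenerate.*

*Proof.* By [Loi98], the graph of $f$ has a finite definable $C^4$ stratification satisfying Verdier's condition (w) and Whitney's condition (b). Since $f$ is locally Lipschitz, the strata project onto $C^4$ manifolds $\mathcal M$ that partition $\mathbb R^n$ and on which $f$ is $C^4$. For $x$ in an open stratum, $(\nabla f(x),-1)$ is normal to the graph. Near any $\bar x\in\mathcal M$, condition (w) therefore gives (4.1) for $v=\nabla f(x)$, and condition (b) gives

$$f(x)-f(y)-\langle v,x-y\rangle=o(|x-y|)\qquad(x,y\to\bar x,\ y\in\mathcal M).\tag{4.5}$$

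By (2.1), both relations extend to all nearby $x$ and all $v\in\partial f(x)$. Neither is affected by replacing $f$ with $f_w$.

For each stratum, consider the $n$-dimensional definable manifold

$$\Lambda_{\mathcal M}:=\{(y,w):y\in\mathcal M,\ P_yw=\nabla_{\mathcal M}f(y)\}.$$

By (4.1), it contains the graph of $\partial f$ over $\mathcal M$. By Sard's theorem, almost every $w$ is a regular value of all the projections $\Lambda_{\mathcal M}\ni(y,w)\mapsto w$. This means that every critical point of $f_w|_{\mathcal M}$ has a nonsingular Hessian. These points form a discrete definable set, which is finite.

The regular points of the projections are covered by countably many $C^1$ branches $y(w)$. Along a branch, $w\mapsto f_w(y(w))$ has gradient $-y(w)$. Hence two branches give different points with equal values only on a null set.

Let $A_{\mathcal M}$ be the graph of $\hat\partial f$ over $\mathcal M$, and let $A^\circ_{\mathcal M}$ be its interior relative to $\Lambda_{\mathcal M}$. The definable set $\operatorname{cl}A_{\mathcal M}\setminus A^\circ_{\mathcal M}$ has dimension less than $n$. Hence, for almost every $w$, the inclusion $w\in\partial_Lf(\bar x)$ implies $(\bar x,w)\in A^\circ_{\mathcal M}$ for the stratum containing $\bar x$. Then $\hat\partial f_w(\bar x)$ contains a ball in $N_{\bar x}$ centered at $0$, so

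$$f_w(\bar x+\zeta)-f_w(\bar x)\ge c|\zeta-P_{\bar x}\zeta|-o(|\zeta|).$$

Take $\zeta=x-\pi(x)$, for which $P_{\bar x}\zeta=o(|\zeta|)$. Applying (4.3) with $y=\bar x$ and $y'=\pi(x)$ gives (4.4) for $f_w$. Together with (4.5), this gives (4.2). ∎

In the next three lemmas, $f$ has bounded turning, $\theta<\mu$, $m\ge2n$, and $\bar x$ is a nondegenerate saddle. We normalize so that $\bar x=0$ and $f(0)=0$. Note that $\nu_k/\epsilon_k\to0$ as $\epsilon_k\to0$.

Let $e$ be a unit tangent vector at $0$ with $He=-\lambda e$ and $\lambda>0$. Extend $H$ by zero on $N_0$. For $y\in\mathcal M$ near $0$,

$$\nabla_{\mathcal M}f(y)=Hy+O(|y|^2),\qquad |\nabla_{\mathcal M}f(y)|\ge c|y|,\qquad f(y)=\tfrac12\langle Hy,y\rangle+O(|y|^3).\tag{4.6}$$

With (4.4), this gives, for small $x$,

$$c\,\delta(x)-C|x|^2\le f(x)\le C\delta(x)+C|x|^2.\tag{4.7}$$

**Lemma 4.2.** *There is a constant $K$ such that, almost surely on the event $x^k\to0$, we have $|x^k|\le K\epsilon_k$ infinitely often and, for all large $k$,*

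$$0\le f(x^k)\le K\epsilon_k,\qquad |x^k|^2\le K\bigl(f(x^k)+\epsilon_k^2\bigr),\qquad |\langle x^k,e\rangle|\le K\epsilon_k.\tag{4.8}$$

*Proof.* Let $x$ and $\epsilon$ be small, $g\in\partial_\epsilon f(x)$ and $y:=\pi(x)$. By (4.1), (4.2) and the Lipschitz continuity of $\pi$,

$$|P_yg-\nabla_{\mathcal M}f(y)|\le C(\delta(x)+\epsilon),\qquad \langle g,x-y\rangle\ge c\,\delta(x)-C\epsilon.$$

When $|g|\le c/2$, the second inequality gives $\delta(x)\le C\epsilon$. The first inequality and (4.6) then give

$$|x|\le C(|g|+\epsilon).\tag{4.9}$$

This bound is trivial when $|g|>c/2$. Also, $|e-P_ye|\le C|x|$ yields

$$\langle g,e\rangle=-\lambda\langle x,e\rangle+O\bigl(\epsilon+\delta(x)+|x|^2+|g||x|\bigr).\tag{4.10}$$

Suppose $x^k\to0$. Then $f(x^k)\downarrow0$, and $\epsilon_k\downarrow0$ almost surely by Lemma 3.1. By (4.9), there is a constant $C_0$ such that, for large $k$,

$$|x^k|>C_0\epsilon_k\quad\Longrightarrow\quad |g^k|\ge|x^k|/C_0>\nu_k.$$

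Late reductions of the radius thus occur only when $|x^k|\le C_0\epsilon_k$. This proves the first assertion. It also proves the first bound in (4.8), because $f(x^k)$ does not exceed its value at the last reduction.

Fix a large $k$, and let $l\ge k$ be the first index with $|x^l|\le C_0\epsilon_k$. The radius is constant from $k$ to $l$, and (2.4) gives

$$\sum_{i=k}^{l-1}t_i|x^i|\le C_0\sum_{i=k}^{l-1}t_i|g^i|\le Cf(x^k).\tag{4.11}$$

Summing $|x^i|^2-|x^{i+1}|^2\le2t_i|x^i|$ proves the second bound in (4.8).

The first two bounds and (4.7) give $\delta(x^i)+|x^i|^2\le C\epsilon_i$. Put $\xi_i:=\langle x^i,e\rangle$. For $k\le i<l$, (4.10) now gives

$$\xi_{i+1}=\xi_i+\frac{t_i}{|g^i|}\bigl(\lambda\xi_i+O(\epsilon_k)\bigr)+O(t_i|x^i|).$$

So there is $C_1\ge C_0$ such that $\xi_{i+1}\ge\xi_i-Ct_i|x^i|$ whenever $\xi_i>C_1\epsilon_k$. Sum up to the first index at which $\xi_i\le C_1\epsilon_k$. This index is at most $l$, so (4.11) gives $\xi_k\le C\epsilon_k$. The same argument applies to $-\xi_k$. ∎

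We shall show that the algorithm violates (4.8) with probability bounded away from zero. The first step is to produce directions that are very nearly tangent to $\mathcal M$. A related estimate underlies the tangent descent steps of [DJ22].

**Lemma 4.3.** *There is $p>0$ with the following property. Let $y\in\mathcal M$, $|y|\le p$ and $0<\rho\le p$. Let $g$ be the least-norm element of the hull of the gradients at $m$ independent uniform points of $B(y,\rho)$. With probability at least $p$,*

$$|g-\nabla_{\mathcal M}f(y)|\le C\rho,\qquad |g-P_yg|\le C\rho|g|.\tag{4.12}$$

*Proof.* We claim that, for some $p>0$, with probability at least $p$ the sampled gradients $q^i$ satisfy

$$\max_i\langle q^i,\zeta\rangle\ge p|\zeta|\qquad\text{for all }\zeta\in N_y.\tag{4.13}$$

This is trivial if $N_0=\{0\}$. Otherwise, suppose it fails with $p=1/j$ at $y_j\to0$ and $\rho_j\to0$. We may assume $f_{y_j,\rho_j}\to h$ in $\mathcal H_V$. By (4.4), $h(\zeta)\ge c|\zeta|$ on $N_0\cap B$. By (3.1), the origin is then interior, relative to $N_0$, to the hull of the projection of $S(h)$ onto $N_0$.

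By Steinitz's theorem, at most $2\dim N_0\le m$ points of $S(h)$ already have this property. It persists under small perturbations of the points and of the subspace. Convergence of the gradients in measure therefore gives (4.13) at $y_j$ for all large $j$, with a constant and a probability bounded away from zero. This contradiction proves the claim.

Put $g_N:=g-P_yg$. Under (4.13), some sampled gradient $q$ satisfies $\langle q,g_N\rangle\le-p|g_N|$. Since $g$ has least norm,

$$|g|^2\le\langle q,g\rangle\le-p|g_N|+|P_yg|^2+|P_y(q-g)|\,|g|.$$

By (4.1), $|P_y(q-g)|\le C\rho$, which proves the second bound in (4.12). The first follows from the second and (4.1). ∎

**Lemma 4.4.** *There are $a,a'>0$ with the following property. If $\epsilon_k$ is sufficiently small and $\delta(x^k)+|x^k|^2\le a\epsilon_k$, then with conditional probability at least $a'$,*

$$\epsilon_{k+1}=\epsilon_k,\qquad |\langle x^{k+1},e\rangle|\ge|\langle x^k,e\rangle|+a'\epsilon_k.\tag{4.14}$$

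*Proof.* Write $x,\epsilon,g,d$ for $x^k,\epsilon_k,g^k,d^k$. Replacing $e$ by $-e$ if necessary, assume $\langle x,e\rangle\ge0$. We first fix a small $b>0$ and then take $\epsilon$ small in terms of $b$. The constants $c,C$ and those in $O(\cdot)$ do not depend on $b$. Put $a:=b^3$ and $\rho:=b^3\epsilon$.

In each case below we choose $y\in\mathcal M$ with $B(y,\rho)\subset B(x,\epsilon)$. With probability at least $p\,b^{3nm}$, the whole sample falls in $B(y,\rho)$ and (4.12) holds. We work on this event.

(i) Suppose $|x|\ge b\epsilon$, and let $y:=\pi(x+b^2\epsilon e)$. Since $|x|\le\epsilon^{1/2}$ and $e$ is within $C|x|$ of the tangent space at $\pi(x)$,

$$|y-x-b^2\epsilon e|\le\delta(x)+C\epsilon^{3/2}\le2b^3\epsilon.$$

In particular, $|y-x|\le2b^2\epsilon$ and $|x|/2\le|y|\le2|x|$. By (4.6) and (4.12),

$$|g|\ge c|x|\ge cb\epsilon>\nu_k,\qquad \langle g,e\rangle=-\lambda\bigl(\langle x,e\rangle+b^2\epsilon\bigr)+O(b^3\epsilon)\le-\lambda b^2\epsilon/2.$$

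For small $t$, $x'\in[x,x+td]$ and $v\in\partial f(x')$, relations (4.1) and (4.12) give

$$\langle v,d\rangle=\langle P_yv,d\rangle+\langle v,d-P_yd\rangle\le-|g|+C(t+b^2\epsilon).$$

Since $b^2\epsilon\le Cb|g|$, the mean value theorem shows that (2.3) holds for $0<t\le c|g|$. By (2.2), $t_k\ge\gamma c|g|$. Hence $\langle x^{k+1}-x,e\rangle\ge cb^2\epsilon$.

(ii) Suppose $|x|<b\epsilon$. We now sample near the midpoint of the intended step, so that the step is nearly parallel to a chord of $\mathcal M$. Let $t\in(\gamma\epsilon,\epsilon]$ be a trial step, and let $y:=\pi(te/2)=te/2+O(\epsilon^2)$. By (4.6) and (4.12),

$$|g|=\lambda t/2+O(b^3\epsilon)>\nu_k,\qquad d=e+O(b^3),\qquad |d-P_yd|\le Cb^3\epsilon.$$

Put $y^\pm:=\pi(y\pm td/2)$. Then $y^-=O(b^3\epsilon)$ and $y^+=te+O(b^3\epsilon)$. The quadratic terms in the Taylor expansion of $\pi$ at $y$ cancel in the difference, so

$$y^+-y^-=tP_yd+O(\epsilon^3)=td+O(b^3\epsilon^2).$$

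Apply (4.3) with $\zeta:=x-y^-=O(b\epsilon)$, and then (4.6):

$$f(x+td)-f(x)=f(y^+)-f(y^-)+O(b\epsilon^2)=-\lambda t^2/2+O(b\epsilon^2).$$

On the other hand, $\beta t|g|=\beta\lambda t^2/2+O(b^3\epsilon^2)$. For small $b$, the step $t$ therefore satisfies (2.3). Hence $t_k\ge t$, and $\langle x^{k+1}-x,e\rangle\ge\gamma\epsilon/2$. ∎

**Theorem 4.5.** *Let $f$ have bounded turning, let $\bar x$ be a nondegenerate saddle, and suppose $\theta<\mu$ and $m\ge2n$. From every starting point, Algorithm 2.1 converges to $\bar x$ with probability 0.*

*Proof.* Keep the above normalization. Let $E_l$ be the event that $\epsilon_k\downarrow0$, that $|x^k|\le K\epsilon_k$ infinitely often, and that (4.8) holds for all $k\ge l$. By Lemmas 3.1 and 4.2, it suffices to prove $P(E_l)=0$ for each $l$.

By (4.7), there is $a_1>0$ such that, for small $\epsilon_i$, the bounds (4.8) at $i$ and the inequality $f(x^i)\le a_1\epsilon_i$ imply

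$$\delta(x^i)+|x^i|^2\le a\epsilon_i.\tag{4.15}$$

Suppose that $k\ge l$, that $\epsilon:=\epsilon_k$ is small, and that $|x^k|\le K\epsilon$. We describe a continuation in two stages on which $E_l$ fails.

(i) Suppose $|x^i|=O(\epsilon)$ and $f(x^i)>a_1\epsilon$. By (4.7), $\delta(x^i)\ge2\eta\epsilon$ for a constant $\eta\in(0,1]$. By (4.2), all subgradients on $B(x^i,\eta\epsilon)$ then have norm at least a constant $\sigma>0$. So Lemma 3.4 applies.

A steep iteration keeps the radius and decreases $f$ by at least $\beta\sigma t_i/2\ge c\epsilon$. Since $f(x^k)=O(\epsilon)$, a run of steep iterations from $x^k$ preserves $|x^i|=O(\epsilon)$ as long as $f(x^i)\ge0$. After a bounded number of them, $f(x^i)\le a_1\epsilon$.

(ii) From then on $f(x^i)\le a_1\epsilon$. At each iteration with radius $\epsilon$, either (4.8) is violated, or (4.15) holds and Lemma 4.4 applies. After more than $K/a'$ consecutive iterations satisfying (4.14), the last bound in (4.8) is violated.

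The continuation has boundedly many iterations, each with conditional probability bounded below. None of these bounds depends on $k$. So (L) gives $P(E_l)=0$. ∎

**Theorem 4.6.** *Let $f$ be locally Lipschitz and definable. There is a null set $W\subset\mathbb R^n$, depending only on $f$, with the following property. Let $w\notin W$, and apply Algorithm 2.1 to $f-\langle w,\cdot\rangle$ from any starting point, with $\theta<\mu$ and $m\ge2n$. With probability 1, either $|x^k|\to\infty$ or $\{x^k\}$ converges to a strong local minimizer of $f-\langle w,\cdot\rangle$.*

*Proof.* Let $W$ be the exceptional set of Lemma 4.1. Suppose there is a cluster point $\bar x$. By Theorem 3.6, almost surely all cluster points are limiting stationary. They have the same objective value, so $\bar x$ is the only one, by Lemma 4.1.

The steps have length at most 1. If the iterates left a ball $B(\bar x,r)$ infinitely often, there would be another cluster point at a distance between $r$ and $r+1$ from $\bar x$. Hence $x^k\to\bar x$.

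The point $\bar x$ is one of finitely many nondegenerate points. By Theorem 4.5, almost surely it is not a saddle. It is therefore a strong local minimizer. ∎

**Remark 4.7.**

(i) Like [Kiw07, Theorem 3.3], these theorems do not assume bounded level sets. If $f(x)/|x|\to\infty$ as $|x|\to\infty$, the first alternative of Theorem 4.6 cannot occur.

(ii) Theorem 4.6 has the conclusion obtained in [BHS24, DDJ21] for subgradient methods, but without weak convexity or Clarke regularity. In particular, it applies to the function of [Li26], on which subgradient methods with bounded noise fail.

(iii) The probabilities in Lemmas 3.4 and 4.3 come from compactness and may be very small. We claim no bound on the time needed to escape.

## 5. Modifications

### 5.1. Searching within the sampling ball

As in [Kiw07, section 4.2], let the trial steps at Step 3 be the numbers $t\in\{\epsilon_k,\gamma\epsilon_k,\dots\}$ with $t\ge\tau(\epsilon_k)$. Lemmas 3.1 and 3.4 hold with the same proofs. For this variant, Theorem 3.6 extends to a larger class of functions and needs no relation between $\theta$ and $\mu$.

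**Theorem 5.1.** *Let $f=f_0+f_1-f_2$, where $f_0$ is locally Lipschitz and definable, and $f_1,f_2:\mathbb R^n\to\mathbb R$ are convex. For any $\theta,\mu\in(0,1)$, with probability 1 every cluster point of this variant is limiting stationary.*

*Proof.* Fix a closed ball $X$ containing no limiting stationary point, and a Lipschitz constant $L$ near $X$. By a countable covering, it suffices to exclude cluster points in the interior of $X$. By Lemma 3.1 we may assume $\epsilon_k\downarrow0$. Put $\Delta_i:=f(x^i)-f(x^{i+1})\ge0$.

(i) By Lemmas 3.3 and 3.4, there is $c\in(0,1)$ with the following property. If $x^i\in X$ and $\epsilon_i\le c$, then with conditional probability at least $c$ the radius is kept and $\Delta_i\ge c\epsilon_i$. Let $I_i$ be the indicator of $\{x^i\in X,\ \epsilon_i\le c\}$, and let $a:=c^2/2$. Since $1-e^{-s}\ge s/2$ on $[0,1]$, for each $k$ the sequence

$$Z^k_j:=\exp\Bigl(\epsilon_k^{-1}\sum_{i=k}^{j-1}(a\epsilon_iI_i-\Delta_i)\Bigr),\qquad j\ge k,$$

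is a nonnegative supermartingale starting at 1.

In particular, $\sup_jZ^1_j<\infty$ almost surely. If there is a cluster point, then $\sum_i\Delta_i<\infty$, and so $\sum_i\epsilon_iI_i<\infty$. Since $t_i\le\epsilon_i$, a cluster point $\bar x$ in the interior of $X$ must be the limit of the whole sequence.

(ii) The function $f$ is semismooth [Mif77, BDL09], so

$$f(y)-f(\bar x)=\langle\nabla f(y),y-\bar x\rangle+o(|y-\bar x|)\qquad(y\in D,\ y\to\bar x).$$

Apply this at the sample points, and take the convex combination that defines $g^k$:

$$f(x^k)-f(\bar x)\le\langle g^k,x^k-\bar x\rangle+2L\epsilon_k+o(|x^k-\bar x|+\epsilon_k).$$

Thus at every sufficiently late reduction of the radius,

$$f(x^k)-f(\bar x)\le a|x^k-\bar x|+3L\epsilon_k.\tag{5.1}$$

Let $E_l$ be the event that $\epsilon_k\downarrow0$, the iterates converge to some $\bar x$, $I_i=1$ for all $i\ge l$, and (5.1) holds at every reduction $k\ge l$. It remains to show that $P(E_l)=0$.

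(iii) Choose $N$ with $(Nc/2-1)\mu>3L$. Suppose the radius is reduced at $k\ge l$, and condition on $\mathcal F_{k+1}$. With probability at least $c^N$, either some $I_i$ with $k<i\le k+N$ vanishes, or these $N$ iterations keep the radius and have $\Delta_i\ge c\mu\epsilon_k$. Given this, the maximal inequality shows that $\sup_jZ^{k+N+1}_j\le2$ with probability at least $1/2$.

If both events and $E_l$ occurred, we would have

$$f(x^k)-f(\bar x)\ge a\sum_{i>k}\epsilon_i+(Nc/2-1)\mu\epsilon_k>a|x^k-\bar x|+3L\epsilon_k,$$

contrary to (5.1). Hence $P(E_l\,|\,\mathcal F_{k+1})\le1-c^N/2$, and (L) applies. ∎

### 5.2. Including the current gradient

Suppose $\nabla f(x^k)$, when it exists, is added to the sampled gradients, except at iterations chosen by independent coin tosses with a fixed probability $p_0>0$. All our theorems remain valid. Indeed, the deterministic estimates use only (2.4) and $g^k\in\operatorname{co}\nabla f(B(x^k,\epsilon_k)\cap D)$. The lower bound on the probability of each favorable iteration is multiplied by $p_0$.

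For $p_0=0$, Theorem 3.6 fails. Choose an integer $N\ge1$ and a number $a$ such that

$$\omega:=\frac1{1-\gamma^N}<\frac1\gamma,\qquad a\ge\frac{\omega}{1/\gamma-\omega},\tag{5.2}$$

and let

$$f(u,z):=\max\{-az,\ \min\{z,\,2z-|u|\}\}.$$

This function is positively homogeneous and $f(3,1)<0$, so the closed set $\hat\partial f(0)$ does not contain $0$. At other points, every Fréchet subgradient equals $(0,1)$ or lies on a segment from $(0,-a)$ to $(\pm1,2)$. Hence the origin is not limiting stationary.

Start at $(0,\omega)$, and suppose $x^k=(0,\omega\gamma^j)$ with $j\ge0$. The current gradient is $(0,1)$. If $(0,-a)$ is sampled, then $g^k=0$. Otherwise $g^k=(0,1)$. In that case (5.2) shows that every trial step larger than $\gamma^j$ is rejected. The step $\gamma^j$ satisfies (2.3) and leads to $(0,\omega\gamma^{j+N})$.

The iterates therefore move monotonically down the positive $z$-axis. With probability 1 their limit is Clarke stationary, so it is the origin. The same example applies to [Kiw07, Algorithm 2.1], whose line search is unlimited. It uses a special starting point, and we do not know whether that algorithm reaches limiting stationary points from almost every start.

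### 5.3. Other reduction factors

The hypothesis $\theta<\mu$ cannot be removed from Theorem 4.5. Let $\theta\ge\mu$. Take $a,\omega$ as in (5.2), choose $0<b\le\nu_1/(2\epsilon_1)$, and let

$$f(u,z):=\max\{z,\,-az-bu^2\}.$$

The origin is a nondegenerate saddle, with $\mathcal M=\{z=-bu^2/(1+a)\}$. Run Algorithm 2.1 from $(0,\omega)$. At an iterate $(0,\omega\gamma^j)$ there are three cases.

* If only the first piece is sampled, then $g^k=(0,1)$. The iterate either stays fixed or moves as in section 5.2.
* If only the second piece is sampled, then $-g^k$ has a positive second coordinate, and no step is accepted.
* If both pieces are sampled, then $|g^k|\le2b\epsilon_k\le\nu_k$, and the radius is reduced.

The iterates again stay on the positive $z$-axis. By Lemma 3.1, they converge to the saddle with probability 1. Whether Theorem 3.6 holds for $\theta>\mu$ with unit initial steps remains open.

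## References

[BCLOS20] J. V. Burke, F. E. Curtis, A. S. Lewis, M. L. Overton, and L. E. A. Simões, *Gradient sampling methods for nonsmooth optimization*, in Numerical Nonsmooth Optimization, Springer, 2020, pp. 201–225.

[BDL09] J. Bolte, A. Daniilidis, and A. S. Lewis, *Tame functions are semismooth*, Math. Program., 117 (2009), pp. 5–19.

[BDLS07] J. Bolte, A. Daniilidis, A. S. Lewis, and M. Shiota, *Clarke subgradients of stratifiable functions*, SIAM J. Optim., 18 (2007), pp. 556–572.

[BHS24] P. Bianchi, W. Hachem, and S. Schechtman, *Stochastic subgradient descent escapes active strict saddles on weakly convex functions*, Math. Oper. Res., 49 (2024), pp. 1761–1790.

[BLO05] J. V. Burke, A. S. Lewis, and M. L. Overton, *A robust gradient sampling algorithm for nonsmooth, nonconvex optimization*, SIAM J. Optim., 15 (2005), pp. 751–779.

[Cla83] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

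[DD22] D. Davis and D. Drusvyatskiy, *Proximal methods avoid active strict saddles of weakly convex functions*, Found. Comput. Math., 22 (2022), pp. 561–606.

[DDJ21] D. Davis, D. Drusvyatskiy, and L. Jiang, *Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization*, arXiv:2108.11832.

[DIL16] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim., 26 (2016), pp. 513–534.

[DJ22] D. Davis and L. Jiang, *A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth*, arXiv:2205.00064.

[Dri98] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[GH26] D. Greenstein and N. Hallak, *Achieving directional-stationarity from a single random direction step*, arXiv:2605.22045.

[Kiw07] K. C. Kiwiel, *Convergence of the gradient sampling algorithm for nonsmooth nonconvex optimization*, SIAM J. Optim., 18 (2007), pp. 379–388.

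[Kur98] K. Kurdyka, *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier, 48 (1998), pp. 769–783.

[LH26] S. Li and J. Hu, *Stochastic subgradient descent at sharply repulsive points: A bounded noise counterexample and Gaussian noise avoidance*, arXiv:2610.07777.

[Li26] J. Li, *Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions*, arXiv:2610.11298.

[Loi98] T. L. Loi, *Verdier and strict Thom stratifications in o-minimal structures*, Illinois J. Math., 42 (1998), pp. 347–356.

[Mif77] R. Mifflin, *Semismooth and semiconvex functions in constrained optimization*, SIAM J. Control Optim., 15 (1977), pp. 959–972.

[Pem90] R. Pemantle, *Nonconvergence to unstable points in urn models and stochastic approximations*, Ann. Probab., 18 (1990), pp. 698–712.

[PRA17] J.-S. Pang, M. Razaviyayn, and A. Alvarado, *Computing B-stationary points of nonsmooth DC programs*, Math. Oper. Res., 42 (2017), pp. 95–118.
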